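# On the Price of Individual Fairness for Counterfactually Fair Representations in Gaussian-Noise Causal Models with Non-Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually fair representations (CFR) are known to satisfy statistical parity and individual fairness in linear Gaussian causal models. Under other priors their Lipschitz constants can be arbitrarily large. We study models whose features are an arbitrary square-integrable function of a latent variable, plus an additive effect of an independent sensitive attribute, plus Gaussian noise of level $\sigma$. We show that in these models individual fairness costs little more than slightly noisier features.

For every target that is a linear contraction of the noiseless features, and all $\varepsilon,\eta\in(0,1]$, some deterministic predictor satisfies counterfactual fairness and statistical parity exactly and is $14/(\varepsilon\sqrt\eta)$-Lipschitz. Its mean squared error is at most $1+\eta$ times the Bayes error at noise variance $(1+\varepsilon)\sigma^2$. These constants depend on neither the prior nor the dimension.

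For the noiseless feature vector itself and any $L>1$, we give an explicit $L$-Lipschitz fair representation that is as accurate as the Bayes estimator at noise level $\sigma L/(L-1)$. This factor cannot be lowered, and a converse holds for each prior. When the effect of the attribute is not additive, we construct a randomized representation with exact statistical parity and dimension-free individual fairness within groups, and we bound its divergence from the CFR.

## 1 Introduction

Machine learning models that make decisions about people are often asked to meet several fairness requirements at once. Three are especially common: 1) *statistical parity* (SP), under which all groups have the same distribution of predictions; 2) *individual fairness* (IF), under which the prediction is a Lipschitz function of the features (Dwork et al., 2012); 3) *counterfactual fairness* (CF), under which intervening on a person's sensitive attribute leaves the prediction unchanged (Kusner et al., 2017).

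These requirements can conflict. For example, the most accurate SP predictor need not be Lipschitz (Xu & Strohmer, 2024). The relation between CF and SP has received much attention (Fawkes et al., 2022; Rosenblatt & Witter, 2023; Silva, 2024), but less is known about all three together.

Our starting point is *On the Connection Between Counterfactually fair representation, Statistical Parity and Individual Fairness* (Anonymous, n.d.), which we call the GCM paper. It shows that the counterfactually fair representations of Zuo et al. (2023) satisfy IF and SP in a linear Gaussian causal model (GCM). Its proof of IF uses the closed form of the Gaussian posterior, and no uniform bound survives even for a latent trait with two values. Its evidence that fairness costs little accuracy is experimental.

In this work, we keep the Gaussian noise and the additive group effect of the GCM. We allow any prior and any nonlinear mechanism that give the features finite variance.

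- For every target that is linear in the noiseless features, the three notions are compatible with a Lipschitz constant that is independent of the prior and the dimension. The squared error is nearly the Bayes error at a slightly higher noise level (Theorem 1).
- For the noiseless feature vector, Lipschitz constant $L$ costs at most a factor $L/(L-1)$ in the noise level, and this factor is sharp. A converse for each prior shows that a bounded Lipschitz constant has a lasting cost only where the Bayes error jumps (Theorems 2 and 3, Corollary 1).
- Without additivity, a randomized representation attains exact SP and dimension-free IF within groups, with an explicit bound on its divergence from the CFR (Theorem 4).

Section 2 gives the preliminaries, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Definition of counterfactual fairness, statistical parity and individual fairness

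Let $A$ be a sensitive attribute with finitely many values, and let $X\in\mathbb R^d$ be the features. A predictor, or a representation, maps $(X,A)$ to a possibly random output $\hat Y$. In a structural causal model, we obtain $\hat Y_{A\leftarrow a'}$ by fixing the exogenous variables, setting $A=a'$, recomputing the features and running the predictor on them.

The predictor satisfies CF if $\Pr\{\hat Y_{A\leftarrow a'}\in\cdot\mid X=x,A=a\}$ does not depend on $a'$. It satisfies SP if $\hat Y\perp A$. A deterministic predictor $g$ is *$L$-IF* if

$$\|g(x,a)-g(x',a)\|\le L\|x-x'\|\qquad\forall x,x',a.$$

For a randomized predictor, the left side is replaced by the total variation distance $d_{TV}$ between the output distributions. Vector norms are Euclidean, and matrix norms are operator norms.

### 2.2 Counterfactually fair representation

Let $U$ be the latent variable. Let $\bar s(u)$ be a symmetric function of the expected features that an individual with $U=u$ would have in the different groups. The GCM paper studies two versions of the CFR:

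- the randomized representation $H(x,a)=[\bar s(\hat U),\hat U]$, where $\hat U$ is drawn from the posterior of $U$ given $X=x,A=a$;
- the deterministic representation $r(x,a)$, which is the mean of $H(x,a)$.

The computation of the posterior is called *abduction*.

### 2.3 Problem formulation

A constant predictor satisfies all three notions, so compatibility is of interest only together with accuracy. We ask:

1. Without a Gaussian prior, can an accurate predictor satisfy CF, SP and IF with a Lipschitz constant that is independent of the model?
2. How much accuracy does a given Lipschitz constant cost?

## 3 Theoretical Result

### 3.1 Connection between CF, SP and IF for arbitrary priors

**Definition 1** (Gaussian-Noise Causal Model (GNCM)). In a GNCM,

$$X=F(U,A)+\sigma Z,\qquad \sigma>0,$$

where $U,A,Z$ are independent and $Z\sim\mathcal N(0,I_d)$. The variable $U$ has an arbitrary prior $\pi$ on a standard Borel space, and $F$ is measurable with $\mathbb E\|F(U,a)\|^2<\infty$ for all $a$. The model is *additive* if $F(u,a)=S(u)+f(a)$.

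Any other nonsingular noise covariance reduces to this case by whitening, with distances measured in the whitened features. The GCM is the additive model with Gaussian $\pi$ and affine $S$.

In an additive model we call $S=S(U)$ the *noiseless features*, and we put $W=X-f(A)=S+\sigma Z$. The variable $W$ is unaffected by interventions on $A$ and is independent of $A$. Hence **every function of $x-f(a)$, randomized or not, satisfies CF and SP**. If the function is $L$-Lipschitz, its outputs at $(x,a)$ and $(x',a')$ differ by at most $L(\|x-x'\|+\|f(a)-f(a')\|)$, so IF also holds across groups. The difficulty is to find such a function that is accurate.

For $\tau>0$, let $\pi_\tau(\cdot\mid v)$ be the posterior of $U$ given $S+\tau Z=v$. Let $m_\tau(v)$ be the mean of $S$ under this posterior. For a matrix $B$, define

$$M_B(\tau)=\mathbb E\|BS-Bm_\tau(S+\tau Z)\|^2 .$$

This is the least error with which any predictor, fair or not, can estimate $BS$ at noise level $\tau$. It is nondecreasing in $\tau$. We write $M(\tau)$ when $B$ is the identity, and $I(\tau)$ for the mutual information between $U$ and $S+\tau Z$.

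When $\bar s$ is the average over groups, the first block of the deterministic CFR is $m_\sigma(x-f(a))$ up to a constant. If $S$ is affine and injective, the second block is an affine function of the first. From now on, we therefore take $r(x,a)=m_\sigma(x-f(a))$.

**Example 1.** Let $d=1$ and let $S=U=\pm h$ with equal probabilities. With $w=x-f(a)$, we have $r=h\tanh(hw/\sigma^2)$. The Lipschitz constants of $r$ and $H$ are $h^2/\sigma^2$ and $h/(2\sigma^2)$, and both are unbounded in $h$. Smoothing $r$ with Gaussian noise of a fixed width still leaves a slope of order $h$.

**Theorem 1.** Consider an additive GNCM, a matrix $B\in\mathbb R^{k\times d}$, and $\varepsilon,\eta\in(0,1]$. There is a map $g:\mathbb R^d\to\mathbb R^k$ with Lipschitz constant at most $14\|B\|/(\varepsilon\sqrt\eta)$ such that the predictor $g(X-f(A))$ satisfies CF, SP and

$$\mathbb E\|g(X-f(A))-BS\|^2\le(1+\eta)\,M_B\big(\sigma\sqrt{1+\varepsilon}\big).$$

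Theorem 1 covers scalar and vector labels $Y=BS+\text{independent centered noise}$. The prior may be discrete, multimodal or supported on a manifold, and the bound has no additive term.

The proof has two steps. By duality, it suffices to show that any summary from which the features can be approximately reconstructed still predicts the target well (Lemma 1). We then show that every such summary is nearly as useful as a slightly noisier measurement (Lemma 2).

In the GCM, the posterior mean of every Lipschitz function of $U$ is Lipschitz. For general priors, the linear target in Theorem 1 cannot be replaced by a Lipschitz one.

**Example 2.** Let $\sigma=1/2$ and $h^2=\sigma^2(\log n)/2$. Let $U=(V,J)$ be uniform on $\{\pm1\}\times\{1,\dots,n\}$, and let $S=(V,he_{V,J})\in\mathbb R^{1+2n}$, where the $e_{v,j}$ are standard basis vectors. The target $Y=hV/\sqrt2$ is a 1-Lipschitz function of $S$. Its Bayes error at noise variance $2\sigma^2$ is at most $\mathbb EY^2/3$. For each fixed $L$, however, every deterministic $L$-IF predictor has error at least $(1-o(1))\mathbb EY^2$ as $n\to\infty$. See Appendix C.

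### 3.2 The sharp price of IF for the representation

When the target is $S$, an explicit change to the abduction step gives the optimal trade-off.

**Definition 2** (Stable Abduction). Let $L>1$ and $\sigma_L=\sigma L/(L-1)$. For $w\in\mathbb R^d$, let $v(w)$ be the unique solution of

$$\Big(1-\frac1L\Big)v+\frac1L\,m_{\sigma_L}(v)=w. \tag{1}$$

Put $\rho_w=\pi_{\sigma_L}(\cdot\mid v(w))$ and $\mu(w)=m_{\sigma_L}(v(w))$. The *stable representations* are $r_L(x,a)=\mu(x-f(a))$ and $H_L(x,a)=[\bar s(\hat U),\hat U]$, where $\hat U\sim\rho_{x-f(a)}$.

Stable abduction pushes the observation slightly away from its own denoised value, and then applies Bayes' rule with a slightly larger noise level. Solving (1) is a strongly convex problem.

**Theorem 2.** In every additive GNCM and for every $L>1$, the representations $r_L$ and $H_L$ satisfy CF and SP. For all $w,w'$,

$$\|\mu(w)-\mu(w')\|\le L\|w-w'\|,\qquad d_{TV}(\rho_w,\rho_{w'})\le\frac{\sqrt{L-1}}{4\sigma}\|w-w'\|. \tag{2}$$

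Moreover, for every latent value $u$ and every noise vector $z$,

$$\|\mu(S(u)+\sigma z)-S(u)\|\le\|m_{\sigma_L}(S(u)+\sigma_Lz)-S(u)\|. \tag{3}$$

In particular, $\mathbb E\|r_L-S\|^2\le M(\sigma_L)$ and $\mathbb E\|r_L-r\|^2\le M(\sigma_L)-M(\sigma)$.

By (2), every predictor built on $H_L$, and every Lipschitz predictor built on $r_L$, satisfies all three notions. Inequality (3) holds for each individual. Nobody receives a worse estimate than the Bayes rule for level $\sigma_L$ would give if their own noise were scaled by $L/(L-1)$.

For the converse, let $\mathcal R_L$ be the infimum of $\mathbb E\|g(X,A)-S\|^2$ over all deterministic $L$-IF predictors, whether or not they satisfy CF or SP.

**Theorem 3.** Let $L>1$.

(a) In every additive GNCM,

$$\sup_{0\le\theta\le1}\,(1-\theta)^2M\Big(\frac{\sigma}{1-\theta/L}\Big)\;\le\;\mathcal R_L\;\le\;M\Big(\frac{\sigma}{1-1/L}\Big). \tag{4}$$

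(b) Fix $\tau_c\in(\sigma,\sigma_L)$. Let $S=he_J$, where $J$ is uniform on $\{1,\dots,d\}$ and $h=\tau_c\sqrt{2\log d}$. As $d\to\infty$,

$$M(\tau)/h^2\to0\quad\text{for all }\tau<\tau_c,\qquad \mathcal R_L/h^2\to\big(1-L(1-\sigma/\tau_c)\big)^2>0 .$$

By (b), no bound $\mathcal R_L\le C\,M(\lambda\sigma)$ with $\lambda<L/(L-1)$ holds for all priors, however large the constant $C$ is. In particular, the order $1/\varepsilon$ in Theorem 1 is optimal.

**Corollary 1.** (a) Consider a sequence of additive GNCMs at noise level $\sigma$, in any dimensions. Suppose that $M_n(\tau)/c_n\to M_\infty(\tau)<\infty$ for all $\tau>0$ and some constants $c_n>0$. Then

$$\lim_{L\to\infty}\liminf_n\frac{\mathcal R_{L,n}}{c_n}=\lim_{L\to\infty}\limsup_n\frac{\mathcal R_{L,n}}{c_n}=M_\infty(\sigma+).$$

(b) Fix $\pi$ and $S$, and let the noise level vary. For all $\sigma_0>0$ and $L>1$,

$$\int_{\sigma_0}^\infty\mathbb E\|r_L-S\|^2\,\frac{d\sigma}{\sigma^3}\le\Big(\frac L{L-1}\Big)^2\int_{\sigma_0}^\infty M(\sigma)\,\frac{d\sigma}{\sigma^3}.$$

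Thus the limiting price of a bounded Lipschitz constant is exactly the jump $M_\infty(\sigma+)-M_\infty(\sigma)$. Since $M_\infty$ is monotone, this price is zero at all but countably many noise levels.

### 3.3 Connection between CFR, SP and IF beyond additive models

When $A$ interacts with $U$, a deterministic predictor can lose a constant fraction of the attainable accuracy at every fixed $L$.

**Example 3.** Let $A$ be uniform on $\{0,1\}$, let $U=\pm h$ with equal probabilities, and let $X=(1-A)U+\sigma Z$. The predictor $(h/2)\operatorname{sign}(X)$ satisfies SP. At any fixed noise level, its squared error for $U$ is $(3/4+o(1))h^2$ as $h\to\infty$.

A deterministic $L$-IF predictor has variance at most $L^2\sigma^2$ in group 1. Under SP, this also bounds its overall variance. Its error is therefore at least $(h-L\sigma)^2=(1-o(1))h^2$.

The randomized representation does extend. Fix a group $a$, and define $m_\tau$, $M$ and $I$ from $S=F(U,a)$. Put

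$$\beta=\frac{L-1}{2L^2\sigma^2},\qquad \Delta_a(\sigma)=I(\sigma)-I(\sigma_L)-2\beta M(\sigma).$$

**Theorem 4.** Consider any GNCM and $L>1$. There are distributions $\rho^*_{x,a}$ such that $H^*(x,a)=[\bar s(\hat U),\hat U]$, with $\hat U\sim\rho^*_{x,a}$, has the following properties.

1. In every group, $\hat U$ has law $\pi$. Hence $H^*$ satisfies SP exactly.
2. $H^*$ is $\sqrt{L-1}/(4\sigma)$-IF. The mean of $F(\hat U,a)$ agrees for almost every $x$ with an $L$-Lipschitz map $\mu_a^*(x)$.
3. In every group $a$,
$$\mathbb E\Big[\mathrm{KL}\big(H(X,a)\,\|\,H^*(X,a)\big)+\beta\|m_\sigma(X)-\mu^*_a(X)\|^2\,\Big|\,A=a\Big]\le\Delta_a(\sigma).$$

Furthermore,

$$\Delta_a(\sigma)\le\frac{M(\sigma_L)-M(\sigma)}{L\sigma^2}+\frac{M(\sigma_L)}{2L^2\sigma^2},\qquad\text{and for }L\ge2,\quad\int_{\sigma_0}^\infty\Delta_a(\sigma)\frac{d\sigma}\sigma\le\frac{2I(\sigma_0)}{L^2}. \tag{5}$$

By Pinsker's inequality, replacing $H$ by $H^*$ changes the group-$a$ risk of any downstream predictor by at most $\sqrt{\Delta_a/2}$, for any loss with values in $[0,1]$. We do not claim exact CF for $H^*$. Its counterfactual guarantee is this closeness to the CFR.

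The closest general method for enforcing IF is randomized smoothing (Yeom & Fredrikson, 2020), whose utility was assessed experimentally. Smoothing bounds total variation. The Lipschitz bound that it gives for a vector of means is proportional to the diameter of the output range, and Example 1 shows that this dependence is real. The constants above have no such dependence. We know of no earlier comparison between Lipschitz error and Bayes error that holds for all priors with dimension-free constants.

## 4 Conclusion

In additive Gaussian-noise causal models, CF, SP and IF are compatible with accurate prediction of linear targets for every prior with finite feature variance. Up to a factor $1+\eta$, the cost is that of a small increase in measurement noise. For the noiseless feature vector, the sharp factor in the noise level is $L/(L-1)$. For non-additive mechanisms, a stable form of abduction retains exact SP and dimension-free IF within groups.

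**Limitation and Social Impact**

The results are stated at the population level, and we report no experiments. In additive models, the fairness guarantees need only the correct group effect $f$, but comparison with the Bayes error needs the correct model. The predictor in Theorem 1 is a limit of convex programs, and we do not know whether its dependence on $\eta$ is optimal. The Euclidean metric and the independence of $U$ and $A$ are modeling choices that must be justified in each application.

## A Proofs

We use Pinsker's inequality, $2d_{TV}^2\le\mathrm{KL}$. We also use the I-MMSE formula for square-integrable $S$ (Guo et al., 2005):

$$I(\tau)=\int_\tau^\infty M(t)\,t^{-3}\,dt. \tag{6}$$

### A.1 Theorem 1

*Proof.* By scaling, assume that $\|B\|=1$. Lemma 2 verifies the hypothesis of Lemma 1 with $Y=BS$, $L=14/(\varepsilon\sqrt\eta)$ and $c=(1+\eta)M_B(\sigma\sqrt{1+\varepsilon})$. The resulting predictor is a function of $X-f(A)$, so it satisfies CF and SP. ∎

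### A.2 Theorem 2

*Proof.* Write $\kappa=1/L$, $\tau=\sigma_L=\sigma/(1-\kappa)$ and $m=m_\tau$. The posterior has the form

$$\tau^2\log\frac{d\pi_\tau(\cdot\mid v)}{d\pi}(u)=\langle v,S(u)\rangle-\tfrac12\|S(u)\|^2-\psi(v), \tag{7}$$

where the normalizer $\psi$ is finite, smooth and convex, and $\nabla\psi=m$. Equation (1) is the first-order condition of the strongly convex function $\frac{1-\kappa}2\|v\|^2+\kappa\psi(v)-\langle w,v\rangle$. It therefore has a unique solution. Both representations depend only on $x-f(a)$, which gives CF and SP.

**Lipschitz bounds.** Let $p=v(w)-v(w')$ and $q=\mu(w)-\mu(w')$. By (7),

$$\langle p,q\rangle=\tau^2\big[\mathrm{KL}(\rho_w\|\rho_{w'})+\mathrm{KL}(\rho_{w'}\|\rho_w)\big]\ge4\tau^2d_{TV}(\rho_w,\rho_{w'})^2 .$$

By (1), $w-w'=(1-\kappa)p+\kappa q$. Since $\langle p,q\rangle\ge0$, we have $\|w-w'\|^2\ge\kappa^2\|q\|^2$. We also have $\|w-w'\|^2\ge4\kappa(1-\kappa)\langle p,q\rangle$. These give (2), because $\kappa(1-\kappa)\tau^2=\sigma^2/(L-1)$.

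**Accuracy.** Fix $u$ and $z$. Put $s=S(u)$, $w=s+\sigma z$, $v_0=s+\tau z$, $v=v(w)$ and $\mu=\mu(w)$. Then $w=(1-\kappa)v_0+\kappa s$. Subtracting this from (1) gives

$$(1-\kappa)(v-v_0)=\kappa(s-\mu). \tag{8}$$

Convexity of $\psi$ gives $\langle\mu-m(v_0),v-v_0\rangle\ge0$. By (8), $\langle\mu-m(v_0),s-\mu\rangle\ge0$. Hence

$$\|s-m(v_0)\|^2\ge\|s-\mu\|^2+\|\mu-m(v_0)\|^2,$$

which proves (3). The last two claims follow by taking expectations and using the orthogonality relation $\mathbb E\|r_L-S\|^2=M(\sigma)+\mathbb E\|r_L-r\|^2$. ∎

We record one more consequence. From (7), (8) and $\psi(v_0)\ge\psi(v)+\langle\mu,v_0-v\rangle$, we get

$$\log\frac{d\rho_w}{d\pi}(u)-\log\frac{d\pi_\tau(\cdot\mid v_0)}{d\pi}(u)\ge\frac{\langle v-v_0,s-\mu\rangle}{\tau^2}=2\beta\|s-\mu\|^2. \tag{9}$$

### A.3 Theorem 3

*Proof.* (a) The upper bound follows from Theorem 2. For the lower bound, condition on the group. It then suffices to consider $g(W)$ with $g$ an $L$-Lipschitz map.

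Let $\tau=\sigma/(1-\theta/L)$ and $V=S+\tau Z$. Then $W=(1-\theta/L)V+(\theta/L)S$. Define

$$\tilde W=(1-\theta/L)V+(\theta/L)m_\tau(V).$$

We have $\|g(\tilde W)-g(W)\|\le\theta\|m_\tau(V)-S\|$. Since $g(\tilde W)$ is a function of $V$,

$$\sqrt{M(\tau)}\le\|g(\tilde W)-S\|_{L^2}\le\|g(W)-S\|_{L^2}+\theta\sqrt{M(\tau)} .$$

Rearranging proves the bound.

(b) Let $V=S+\tau Z$. In probability, $V_J/h\to1$. For each fixed $j$, the $j$-th largest of the other coordinates, divided by $h$, tends to $\tau/\tau_c$ in probability.

If $\tau<\tau_c$, the largest coordinate identifies $J$ with probability tending to one. Hence $M(\tau)=o(h^2)$.

If $\tau>\tau_c$, the number of coordinates exceeding $V_J$ tends to infinity in probability. Each has greater posterior weight than $J$, so $\mathbb E\pi_\tau(J\mid V)\to0$. Therefore

$$M(\tau)=h^2\Big(1-\mathbb E\sum_j\pi_\tau(j\mid V)^2\Big)=h^2\big(1-\mathbb E\pi_\tau(J\mid V)\big)=(1-o(1))h^2 .$$

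Apply (a) with $\theta=L(1-\sigma/\tau)$ and let $\tau\downarrow\tau_c$. This gives the lower bound on the limit.

For the upper bound, take $g_j(w)=L(w_j-\sigma t)_+$ with $t=\sqrt{2\log d}$. Then $g_J(W)/h\to L(1-\sigma/\tau_c)$ in $L^2$. Since $\mathbb E(Z_1-t)_+^2\le e^{-t^2/2}$, the other coordinates contribute at most $L^2\sigma^2=o(h^2)$ to the error. ∎

### A.4 Corollary 1

*Proof.* (a) By (4), the lower limit in $n$ is at least $(1-\theta)^2M_\infty(\sigma+)$ for every $\theta\in(0,1]$, and the upper limit is at most $M_\infty(\sigma_L)$. Let $\theta\to0$ and $L\to\infty$.

(b) With $\lambda=L/(L-1)$, Theorem 2 bounds the left side by $\int_{\sigma_0}^\infty M(\lambda\sigma)\sigma^{-3}d\sigma=\lambda^2\int_{\lambda\sigma_0}^\infty M(t)t^{-3}dt$. ∎

### A.5 Theorem 4

*Proof.* Fix $a$ and put $S=F(U,a)$. Let $P$ be the law of $X=S+\sigma Z$, which has a positive density. Keep $\kappa,\tau,\rho_x,\mu$ from Appendix A.2, and put $\alpha=1/(2\tau^2)$. Then $\beta/(\alpha+\beta)=\kappa$.

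For a distribution $\nu$ of the latent variable, write $\bar\nu=\mathbb E_\nu S$ and define

$$Q_x(\nu)=\mathrm{KL}(\nu\|\pi)+\alpha\,\mathbb E_\nu\|x-S\|^2+\beta\|x-\bar\nu\|^2 .$$

Equation (1) says that $\alpha v(x)+\beta\mu(x)=(\alpha+\beta)x$. Together with (7), this gives

$$Q_x(\nu)=Q_x(\rho_x)+\mathrm{KL}(\nu\|\rho_x)+\beta\|\bar\nu-\mu(x)\|^2. \tag{10}$$

If $Q_x(\nu)$ and $Q_x(\nu')$ are finite and $\nu^t=(1-t)\nu+t\nu'$, direct expansion gives

$$(1-t)Q_x(\nu)+tQ_x(\nu')-Q_x(\nu^t)=(1-t)\mathrm{KL}(\nu\|\nu^t)+t\,\mathrm{KL}(\nu'\|\nu^t)+\beta t(1-t)\|\bar\nu-\bar\nu'\|^2. \tag{11}$$

**Step 1: construction.** Minimize $\mathcal J(\nu)=\int Q_x(\nu_x)P(dx)$ over kernels with $\int\nu_xP(dx)=\pi$. The Bayes kernel $\pi_\sigma$ is feasible and has finite value.

Take a minimizing sequence with densities $q_n$ relative to $P\otimes\pi$. By (11) at $t=1/2$ and Pinsker's inequality, the sequence is Cauchy in $L^1$. Its limit $q$ is feasible. The kernel means converge in $L^1(P)$, because

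$$\iint\|S\|\,|q_n-q|\le(2\mathbb E\|S\|^2)^{1/2}\|q_n-q\|_1^{1/2}.$$

Pass to a subsequence along which the densities and the means converge almost everywhere. Fatou's lemma, applied to each term, shows that $q$ is a minimizer. Call its kernel $\rho^*$. Property 1 holds by feasibility.

**Step 2: Lipschitz bounds.** Fix $t\in(0,1)$ and let $\nu^t_{xx'}=(1-t)\rho^*_x+t\rho^*_{x'}$. Let $E_t$ be the symmetric set of pairs $(x,x')$ with

$$Q_x(\nu^t_{xx'})+Q_{x'}(\nu^t_{x'x})<Q_x(\rho^*_x)+Q_{x'}(\rho^*_{x'}).$$

Define a new kernel at $x$ by drawing $x'\sim P$, and using $\nu^t_{xx'}$ if $(x,x')\in E_t$ and $\rho_x^*$ otherwise. It is feasible because $E_t$ is symmetric. If $E_t$ had positive measure, convexity of $Q_x$ would make its value strictly less than $\mathcal J(\rho^*)$. So $E_t$ is null.

For a pair outside $\bigcup_nE_{1/n}$, apply (11) at $x$ and at $x'$, divide by $t=1/n$, and let $n\to\infty$. Lower semicontinuity of KL gives, for almost every pair,

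$$\mathrm{KL}(\rho^*_x\|\rho^*_{x'})+\mathrm{KL}(\rho^*_{x'}\|\rho^*_x)+2\beta\|\bar\rho^*_x-\bar\rho^*_{x'}\|^2\le Q_x(\rho^*_{x'})+Q_{x'}(\rho^*_x)-Q_x(\rho^*_x)-Q_{x'}(\rho^*_{x'}).$$

The right side equals $2(\alpha+\beta)\langle x-x',\bar\rho^*_x-\bar\rho^*_{x'}\rangle$. Hence $\|\bar\rho^*_x-\bar\rho^*_{x'}\|\le L\|x-x'\|$. Maximizing over the difference of means shows that the two divergences sum to at most

$$\frac{(\alpha+\beta)^2}{2\beta}\|x-x'\|^2=\frac{L-1}{4\sigma^2}\|x-x'\|^2 .$$

Pinsker's inequality gives the total variation bound.

By Fubini's theorem, there is a dense set $G$ of full measure such that each $x\in G$ satisfies both Lipschitz bounds with almost every other point. For $x,x'\in G$, use the triangle inequality through points that are good for both and tend to $x$. This gives the bounds on all of $G\times G$. Extending the kernel and its mean by continuity proves property 2.

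**Step 3: closeness to the CFR.** Apply (11) with $\nu=\rho_x^*$ and $\nu'=\pi_\sigma(\cdot\mid x)$, and integrate over $x$. The mixture is feasible, so its value is at least $\mathcal J(\rho^*)$. Divide by $t$ and let $t\to0$ to obtain

$$\mathbb E\,\mathrm{KL}(\pi_\sigma(\cdot\mid X)\|\rho^*_X)+\beta\mathbb E\|m_\sigma(X)-\bar\rho^*_X\|^2\le\mathcal J(\pi_\sigma)-\mathcal J(\rho^*).$$

By (10), $\mathcal J(\rho^*)\ge\mathcal J(\rho)$. Put $R=\mathbb E\|S-\mu(X)\|^2$, so that $R\ge M(\sigma)$. Using (10), and then the expectation of (9),

$$\mathcal J(\pi_\sigma)-\mathcal J(\rho)=\mathbb E\,\mathrm{KL}(\pi_\sigma(\cdot\mid X)\|\rho_X)+\beta(R-M(\sigma))\le I(\sigma)-I(\tau)-\beta R-\beta M(\sigma)\le\Delta_a(\sigma).$$

This proves property 3.

**Step 4: bounds on $\Delta_a$.** By (6) and the monotonicity of $M$,

$$I(\sigma)-I(\tau)\le\tfrac12(\sigma^{-2}-\tau^{-2})M(\tau)=\Big(2\beta+\frac{\kappa^2}{2\sigma^2}\Big)M(\tau).$$

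Since $2\beta\le\kappa/\sigma^2$, the first bound in (5) follows. Again by (6),

$$\int_{\sigma_0}^\infty\Delta_a\frac{d\sigma}\sigma=\int_{\sigma_0}^{\sigma_0/(1-\kappa)}I(\sigma)\frac{d\sigma}\sigma-\kappa(1-\kappa)I(\sigma_0).$$

The function $I$ is nonincreasing, and $-\log(1-\kappa)\le\kappa+\kappa^2$ for $\kappa\le1/2$. So the right side is at most $2\kappa^2I(\sigma_0)$. ∎

## B Lemmas for Proof

Write $\mathcal E(Y\mid T)=\mathbb E\|Y-\mathbb E[Y\mid T]\|^2$. Below, $T$ ranges over random elements of standard Borel spaces, possibly defined on an extension of the probability space.

**Lemma 1.** Let $W\in\mathbb R^d$ and $Y\in\mathbb R^k$ be square-integrable, and let $L>0$. Suppose that $\mathcal E(Y\mid T)\le c+L^2\mathcal E(W\mid T)$ for every $T$. Then some $L$-Lipschitz map $g$ satisfies $\mathbb E\|g(W)-Y\|^2\le c$.

*Proof.* **Finite case.** Suppose that $W$ takes distinct values $w_1,\dots,w_n$ with probabilities $p_i>0$. Put $y_i=\mathbb E[Y\mid W=w_i]$. Consider the convex program

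$$\min_g\sum_ip_i\|g_i-y_i\|^2\quad\text{subject to}\quad\|g_i-g_j\|^2\le L^2\|w_i-w_j\|^2\quad(i<j).$$

The point $g=0$ is strictly feasible, so strong duality holds with multipliers $\lambda_{ij}=\lambda_{ji}\ge0$. Define $(\Lambda g)_i=p_i^{-1}\sum_j\lambda_{ij}(g_i-g_j)$. This operator is self-adjoint and nonnegative on $L^2(p)$, and $-\Lambda$ generates a reversible Markov chain. With $\Pi=(\mathrm{Id}+\Lambda)^{-1}$, the value of the program is

$$\min_g\big\{\|g-y\|_p^2+\langle g,\Lambda g\rangle_p\big\}-L^2\langle w,\Lambda w\rangle_p=\langle y,(\mathrm{Id}-\Pi)y\rangle_p-L^2\langle w,\Lambda w\rangle_p .$$

Let $\zeta$ be an independent exponential variable of mean one. Run the chain from $W$ for time $\zeta/2$, and let $T$ consist of $\zeta$ and the final state. By reversibility, every function $\phi$ satisfies

$$\mathbb E\|\mathbb E[\phi(W)\mid T]\|^2=\int_0^\infty e^{-t}\|e^{-t\Lambda/2}\phi\|_p^2\,dt=\langle\phi,\Pi\phi\rangle_p .$$

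Thus $\mathcal E(\phi(W)\mid T)=\langle\phi,(\mathrm{Id}-\Pi)\phi\rangle_p$. Also $\Lambda\succeq\mathrm{Id}-\Pi$, and $T\perp Y$ given $W$. Adding $\mathcal E(Y\mid W)$ to the value of the program, we find that its minimizer satisfies

$$\mathbb E\|g(W)-Y\|^2\le\mathcal E(Y\mid T)-L^2\mathcal E(W\mid T)\le c .$$

By Kirszbraun's theorem, an $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^k$ has an $L$-Lipschitz extension to $\mathbb R^d$.

**General case.** Take finitely valued $W_n\to W$ in $L^2$. Uniformly in $T$,

$$|\mathcal E(W_n\mid T)-\mathcal E(W\mid T)|\le\|W_n-W\|_{L^2}(\|W_n\|_{L^2}+\|W\|_{L^2})\to0 .$$

The finite case gives $L$-Lipschitz maps $g_n$ with $\mathbb E\|g_n(W_n)-Y\|^2\le c+o(1)$. By the Lipschitz property, the same bound holds with $W$ in place of $W_n$, and the values $g_n(0)$ are bounded. The Arzelà–Ascoli theorem and Fatou's lemma finish the proof. ∎

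The next proof uses de Bruijn's identity (Stam, 1959) in the following form. Let $q_s$ be the density of a square-integrable random vector plus independent $\mathcal N(0,sI_d)$ noise. Let $\gamma_s$ be the density of $\mathcal N(b,(\sigma^2+s)I_d)$. Then, for $0<s_0<s_1$,

$$\mathrm{KL}(q_{s_0}\|\gamma_{s_0})-\mathrm{KL}(q_{s_1}\|\gamma_{s_1})=\frac12\int_{s_0}^{s_1}\!\!\int\Big\|\nabla\log\frac{q_s}{\gamma_s}\Big\|^2q_s\,dv\,ds. \tag{12}$$

**Lemma 2.** Let $W=S+\sigma Z$ as in an additive GNCM. Let $\|B\|\le1$ and $\varepsilon,\eta\in(0,1]$. For every $T$,

$$\mathcal E(BS\mid T)\le(1+\eta)M_B(\sigma\sqrt{1+\varepsilon})+\frac{196}{\varepsilon^2\eta}\,\mathcal E(W\mid T).$$

*Proof.* Put $\delta^2=\mathcal E(W\mid T)$. Let $(S',W')$ be a conditionally independent copy of $(S,W)$ given $T$. It has the same law as $(S,W)$, and $\mathbb E\|W-W'\|^2=2\delta^2$. With an independent $\xi\sim\mathcal N(0,I_d)$, put $V_s=W+\sqrt s\,\xi$ and $\tau_s^2=\sigma^2+s$.

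**Step 1: $V_s$ is close to a Gaussian observation of $S'$.** Given $S'$, the vector $W'+\sqrt s\,\xi$ has law $\mathcal N(S',\tau_s^2I_d)$. Joint convexity of KL gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_s\mid S')\,\|\,\mathcal N(S',\tau_s^2I_d)\big)\le\frac{\mathbb E\|W-W'\|^2}{2s}=\frac{\delta^2}s .$$

The difference between the gradients of these two log densities, evaluated at $V_s$, is

$$\Gamma_s=\frac{V_s-S'}{\tau_s^2}-\frac{\mathbb E[\xi\mid V_s,S']}{\sqrt s}.$$

Let $s_1=\varepsilon\sigma^2$. Applying (12) conditionally on $S'$ yields $\int_{s_1/2}^{s_1}\mathbb E\|\Gamma_s\|^2ds\le4\delta^2/s_1$. So we can fix $s\in[s_1/2,s_1]$ with $\mathbb E\|\Gamma_s\|^2\le8\delta^2/s_1^2$. We now drop the index $s$. Since $\tau^2\le2\sigma^2$,

$$\tau^2\|\Gamma\|_{L^2}\le6\delta/\varepsilon. \tag{13}$$

**Step 2: the Bayes estimate of $S$ also estimates $S'$.** Write $\langle x,y\rangle_B=\langle Bx,By\rangle$ and $m=m_\tau(V)$. Put

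$$D=\mathbb E\|S-m\|_B^2=M_B(\tau),\qquad N=\mathbb E\|S'-m\|_B^2,\qquad \varphi=B^{\mathsf T}B(m-S').$$

Since $S'\perp V$ given $T$, we have $\mathcal E(BS\mid T)\le N$.

The Jacobian of $m_\tau$ at $V$ is $\mathrm{Cov}(S\mid V)/\tau^2$, which is integrable. Gaussian integration by parts in $\xi$ therefore gives $\mathbb E\langle\xi,\varphi\rangle/\sqrt s=D/\tau^2$. As $\varphi$ is a function of $(V,S')$,

$$2\tau^2\mathbb E\langle\Gamma,\varphi\rangle=2\mathbb E\langle V-S',m-S'\rangle_B-2D=\mathbb E\|V-S'\|_B^2+N-\mathbb E\|V-m\|_B^2-2D .$$

Orthogonality gives $\mathbb E\|V-m\|_B^2=\mathbb E\|V-S\|_B^2-D$. Since $S$ and $S'$ have the same law,

$$\mathbb E\|V-S'\|_B^2-\mathbb E\|V-S\|_B^2=2\mathbb E\langle W,S-S'\rangle_B .$$

Combining these identities,

$$N-D=2\tau^2\mathbb E\langle\Gamma,\varphi\rangle-2\mathbb E\langle W,S-S'\rangle_B. \tag{14}$$

**Step 3: conclusion.** Since $\|\varphi\|_{L^2}\le\sqrt N$, the first term on the right of (14) is at most $12\delta\sqrt N/\varepsilon$ by (13). For the second term, conditional independence gives

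$$|\mathbb E\langle W,S-S'\rangle_B|=\big|\mathbb E\langle W-\mathbb E[W\mid T],\,S-\mathbb E[S\mid T]\rangle_B\big|\le\delta\sqrt N .$$

Hence

$$N\le D+\frac{14\delta}\varepsilon\sqrt N\le D+\frac\eta{1+\eta}N+\frac{1+\eta}\eta\cdot\frac{49\delta^2}{\varepsilon^2}.$$

Rearrange, and use $(1+\eta)^2\le4$ and $D\le M_B(\sigma\sqrt{1+\varepsilon})$. ∎

## C Explanation of Example 2

Two values of $S$ with different $V$ are at least $\sqrt2h$ apart, so $Y$ is 1-Lipschitz in $S$. At noise variance $2\sigma^2=1/2$, linear regression on the first coordinate has error $\mathbb EY^2/3$.

Fix a group and an $L$-Lipschitz map $g$. Clipping $g$ to $[-h,h]$ does not increase its error or its Lipschitz constant. Given $V$, the last $2n$ coordinates of $W$ are independent of the first. Their $\chi^2$ divergence from pure noise is $(e^{h^2/\sigma^2}-1)/n\le n^{-1/2}$. Replacing them by pure noise therefore changes $\mathbb E[g\mid V]$ by $o(h)$.

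After this replacement, the two conditional means differ by at most $2L$. Thus $\mathbb E[gY]=o(h^2)$, and $\mathbb E(g-Y)^2\ge\mathbb EY^2-o(h^2)$.

## D Related Work

Anthis & Veitch (2023) relate CF to group criteria through the causal graph. Zhou et al. (2024) find the most accurate CF predictor in invertible models. Generali Lince et al. (2026) do so when the latent variable is recoverable and the noise is redrawn. These optimality results impose no Lipschitz constraint on the predictor.

Existing stability results for Bayes' rule are local (Sprungk, 2020), or depend on properties of the prior such as the diameter of its support (see Liu, 2026). Celentano & Montanari (2022) connect the suboptimality of convex penalties, whose denoisers are 1-Lipschitz, to a failure of log-concavity.

Several ingredients of our proofs come from other areas.

- The map $\mu$ is a Yosida regularization of a rescaled posterior mean, and the Lipschitz property of such maps is classical (Minty, 1962). Gribonval (2011) and Liu (2026) treat posterior means as proximal maps.
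- The functional $Q_x$ is the Q-aggregation criterion (Dai et al., 2012) at a particular temperature. That work proves oracle inequalities, whereas (3) and (4) compare with the Bayes rule.
- Lemma 1 adapts Ball's (1992) Markov chain method for Lipschitz extension. The first inequality in Step 1 of Lemma 2 is a standard smoothing bound. See Polyanskiy & Wu (2016) for related estimates.
- The proof of Theorem 4 uses Csiszár's (1975) projection argument and the exchange argument of weak optimal transport (Backhoff-Veraguas et al., 2019).
- The behavior of $M$ in Theorem 3(b) is the classical threshold for orthogonal signals.
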